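# A Dichotomy for the Two-Dimensional Weighted Read Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weighted read channel, a model of nanopore sequencing and of racetrack memories, moves a window of length $\ell$ over its input in steps of $\delta$ and reports the sum in each window. Its two-dimensional capacity is known to reduce to a one-dimensional one when some direction is *aligned*, that is, when $\ell_i\le\delta_i$ or $\delta_i\mid\ell_i$. We show that for all other parameters, and over every alphabet, the channel simulates every system of Wang tiles. The smallest such case is the binary $3\times3$ window with step 2.

When neither direction is aligned, recognizing outputs is therefore NP-complete, and it is undecidable for periodic arrays. On $n$ tracks, deterministic state diagrams, automata for optimal codes, and capacity-achieving Markov sources all need $2^{2^{\Theta(n)}}$ states. In the plane, every stationary hidden Markov source with $K\ge2$ states misses the capacity by at least $2^{-O(\log^2K)}$. None of these obstructions occurs when a direction is aligned and finite arrays are padded with zeros.

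## I. Introduction

Several storage technologies cannot observe one symbol at a time. In a nanopore sequencer, the measured current depends on all the nucleotides inside the pore [2], [3]. In a racetrack memory, a transverse read returns only the number of ones between two heads [4]. In both cases different stored words may look the same to the reader, even without noise.

The $(\ell,\delta)$-*weighted read channel* isolates this effect. It outputs the sums of windows of length $\ell$ that start $\delta$ positions apart. Its capacity is the exponential growth rate of the number of outputs.

The capacity of such channels was computed in [3], [4] by making a state diagram deterministic. With this method, Yerushalmi, Etzion and Yaakobi [1] obtained a closed formula for $\delta<\ell<2\delta$. They also introduced the two-dimensional channel, with an $\ell_1\times\ell_2$ window and steps $\delta_1,\delta_2$. Call direction $i$ *aligned* if $\ell_i\le\delta_i$ or $\delta_i\mid\ell_i$. When at least one direction is aligned, they reduced the capacity to that of a one-dimensional channel. For the other parameters they gave only bounds.

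In one dimension, the state diagram also provides a linear-time decoder, an optimal code accepted by a finite automaton, and a hidden Markov source that attains the capacity (see [6]). We prove that this theory extends to two dimensions exactly in the aligned cases.

Our main theorem states that if neither direction is aligned, then every tiling problem can be written as an array of reads whose preimages encode its solutions. We deduce NP-completeness, undecidability, a doubly exponential lower bound on the number of states, and a gap between the capacity and the rate of every finite-state source. We do not determine the value of the capacity in these cases. Block codes still come within any fixed distance of it.

For steps $\delta_1=\delta_2=1$, Frosini and Nivat [7] reconstruct a binary matrix from its window sums in polynomial time. The closest hardness results we know are those for Minesweeper [8] and for preimages in the Game of Life [9]. Our setting differs in that the map is linear, every read is given, and no input symbol is prescribed.

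We use several ideas from earlier work: planar formulas [10], the rank method for picture languages [12], Yannakakis's protocol [13], and the resampling argument for measures of maximal entropy [14], [15].

Section II gives the definitions and a summary of the results. Section III proves the main theorem. Section IV treats decoding, and Section V treats state diagrams, codes and sources. Section VI covers the aligned cases.

## II. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. The parameters $q,\ell_i,\delta_i$ are fixed, and all constants may depend on them. Logarithms are binary unless a base is shown. Put $a_i=\lceil\ell_i/\delta_i\rceil-1$.

**Definition 1.** The ***output*** of $x\in\Sigma_q^{\mathbb Z^2}$ is the array of *reads*
$$R(x)_{i,j}=\sum_{s=0}^{\ell_1-1}\sum_{t=0}^{\ell_2-1}x_{i\delta_1+s,\;j\delta_2+t}.$$
We divide the input into *blocks* of size $\delta_1\times\delta_2$. A finite array of $n_1\times n_2$ blocks is extended by zeros. Its ***read matrix*** consists of the reads whose windows meet it.

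Window $(i,j)$ meets the blocks in $[i,i+a_1]\times[j,j+a_2]$.

**Definition 2.** A ***read code*** is a set of arrays of $n_1\times n_2$ blocks with distinct read matrices. It is ***optimal*** if it contains a preimage of every read matrix, and its size is then denoted by $A(n_1,n_2)$. The ***capacity*** is
$$\mathsf{cap}=\lim_{n_1,n_2\to\infty}\frac{\log_qA(n_1,n_2)}{n_1n_2\delta_1\delta_2}.$$

Since $R$ is linear, $A$ is submultiplicative in each argument. Hence the limit exists and equals the infimum.

Padding with zeros follows [5], while [1] keeps only the windows inside the array. The two conventions differ in $O(n_1+n_2)$ reads, so they give the same capacity. We use padding throughout, and our positive results on finite arrays and on tracks rely on it.

**Example 1.** Let $q=2$, $\ell_1=\ell_2=3$ and $\delta_1=\delta_2=2$. Each input bit contributes to one read, to two adjacent reads, or to a $2\times2$ square of reads. Each such set of reads belongs to exactly one bit. Surround
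$$\begin{pmatrix}0&3&3\\ c&1&3\end{pmatrix}$$
by zeros. For $c=1$ this is an output. For $c=2$ it is not: the entry 2 needs the bit that it shares with the entry 1, and then the lower entry 3 can receive at most two ones.

**Definition 3.** A ***$K$-state source*** is a stationary random field $Z$ on $\mathbb Z^2$ with at most $K$ values, together with a function that maps $Z_{i,j}$ to input block $(i,j)$. For every finite rectangle $\Lambda$, we require $Z_\Lambda$ to be independent of the rest of $Z$, given $Z$ on the ring of sites surrounding $\Lambda$. The ***rate*** of the source is the entropy rate of its output, in base $q$ and per input symbol.

Markov fields of any finite range, followed by a sliding-block map, take this form after the state is enlarged. No input has rate above $\mathsf{cap}$, because an $n\times n$ square of reads takes at most $A(n+a_1,n+a_2)$ values.

The ***$n$-track channel*** is obtained by fixing $n_1=n$. Its input is a sequence of *slices*, which are columns of $n$ blocks. Its capacity is the limit over $n_2$ alone. A source for this channel is a stationary finite Markov chain whose current state determines the current slice.

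**Definition 4.** For the $n$-track channel, we consider the least number of states of three objects:

- $S_{\rm diag}(n)$, for a deterministic automaton that accepts exactly the read matrices, presented column by column;
- $S_{\rm code}(n)$, for a nondeterministic automaton over slices whose accepted words of each length form an optimal read code;
- $S_{\rm src}(n)$, for a source whose rate equals the $n$-track capacity.

The following claim is standard one-dimensional theory (compare [3], [6]).

**Claim 1.** For all parameters, the three quantities in Definition 4 are at most $2^{2^{O(n)}}$.

*Proof:* Call the last $a_2$ slices the channel state. There are $2^{O(n)}$ channel states. Together with a counter for the final zero slices, they give a nondeterministic automaton for the read matrices. The subset construction bounds $S_{\rm diag}$.

For a code, keep the lexicographically first preimage of each read matrix. A deterministic automaton recognizes this code by storing its own channel state and the set of channel states of smaller inputs with the same reads so far. It accepts if no member of this set gives the same final $a_2$ columns. This bounds $S_{\rm code}$.

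Delete the states that lie on no accepting path, and choose a strongly connected component of largest spectral radius. The Markov chain of maximal entropy on its edges has entropy rate equal to the capacity. A path in the component is determined by its end states, its first and last $a_2$ slices, and the reads within it. Otherwise two codewords would have the same read matrix. Thus the output has the same entropy rate as the chain, which bounds $S_{\rm src}$. ∎

Table I summarizes our results.

**TABLE I**

| | Some direction aligned | Neither direction aligned |
|---|---|---|
| Recognizing read matrices | linear time | **NP-complete** |
| Recognizing doubly periodic outputs | decidable | **undecidable** |
| $S_{\rm diag}(n),\,S_{\rm code}(n),\,S_{\rm src}(n)$ | $2^{O(n)}$ | $\mathbf{2^{2^{\Theta(n)}}}$ |
| Gap to capacity of $K$-state sources | zero for some $K$ | **at least** $\mathbf{2^{-O(\log^2K)}}$ |

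## III. Universality When Neither Direction Is Aligned

In Sections III–V, neither direction is aligned. We first find the structure of Example 1 inside every such channel. We then use that structure to express Boolean formulas.

**Definition 5.** A ***shape*** is a set $E\times F\subset\mathbb Z^2$, where each of $E,F$ has the form $\{k\}$ or $\{k,k+1\}$. Thus a shape is a single site, a domino or a square. Each shape $c$ has an integer *bound* $m_c\ge1$, invariant under translation. A ***filling*** assigns to each shape an integer $\xi_c\in[0,m_c]$. Its ***load*** at a site $v$ is $\eta_v=\sum_{c\ni v}\xi_c$.

### A. From reads to loads

Consider one direction, and write $\ell=a\delta+b$ with $a\ge1$ and $0<b<\delta$. In each period of $\delta$ positions, the first $b$ positions lie in the same $a+1$ consecutive windows. The other $\delta-b$ positions lie in the same $a$ consecutive windows. We call these two groups a *long* and a *short segment*.

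We identify a segment $e$ with the interval $[j,j')$ of windows that contain it, and write $\mathbf 1_e$ for its indicator. Every interval of length $a$ or $a+1$ occurs exactly once. We also view $e$ as an edge joining the integers $j$ and $j'$.

A *test* is a finitely supported function $\phi:\mathbb Z\to\mathbb Z$, and we put $\phi(e)=\sum_{j\in e}\phi_j$. For a finite set $C\subset\mathbb Z$, the test $\phi^C_j=\mathbf 1_C(j)-\mathbf 1_C(j+1)$ satisfies
$$\phi^C([j,j'))=\mathbf 1_C(j)-\mathbf 1_C(j').\tag{1}$$

**Claim 2.** One can choose a sign $o(e)$ for every segment, and a set of *active* segments, with the following structure. Each active $e$ has a sign $\varepsilon(e)$ and an image $\bar e$. The image has the form $\{k\}$ if $e$ is short and $\{k,k+1\}$ if $e$ is long. Every such set is the image of a designated active segment, its *representative*. Let $s_k$ represent $\{k\}$, and put $g_k=\varepsilon(s_k)\mathbf 1_{s_k}$. Then:

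1. For every $E$ of the form $\{k\}$ or $\{k,k+1\}$, we have $\sum_{e:\,\bar e=E}\varepsilon(e)\mathbf 1_e=\sum_{i\in E}g_i$.
2. For every $k$ there is a test $\sigma_k$ whose value on an active $e$ is $\varepsilon(e)$ if $e$ is a representative with $k\in\bar e$, and is 0 otherwise.
3. For every segment $e$ there is a test $\phi_e$ with $\phi_e(e)=o(e)$ and $\phi_e(e')\in\{0,o(e')\}$ for all $e'$. If $e$ is inactive, then $\phi_e$ vanishes on all active segments.

These choices are periodic, and the tests $\sigma_k$ and $\phi_e$ are supported within a bounded distance of $s_k$ and $e$.

*Proof:* Write each integer as $j=k(a+1)-r$ with $0\le r\le a$, and give it the height $2r+(k\bmod2)$. A long segment preserves $r$ and changes the parity of $k$, while a short segment changes $r$. Hence the two ends of a segment have different heights. Let $o([j,j'))$ be $+1$ if $j$ is the higher end, and $-1$ otherwise. A segment is active if both of its ends have $r\le1$.

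Let $C$ be the set of integers reachable from the higher end of $e$ along segments with increasing heights, and put $\phi_e=\phi^C$. Heights are at most $2a+1$, so $C$ lies within a bounded distance of $e$. If a segment has exactly one end in $C$, that end is the higher one. This is the case for $e$ itself. If $e$ is inactive, all elements of $C$ have $r\ge2$. Item 3 now follows from (1).

If $a=1$, every segment is active and is itself a set $\{k\}$ or $\{k,k+1\}$. Take $\bar e=e$ and $\varepsilon=1$, and let $\sigma_k$ be the indicator of $k$.

Suppose that $a\ge2$, and put $\kappa=a+1$. The active segments are
$$s_k=[k\kappa,\,k\kappa+a),\qquad l_k=[k\kappa,\,k\kappa+\kappa),\qquad l'_k=[k\kappa+a,\,k\kappa+a+\kappa).$$
Set $\bar s_k=\{k\}$ and $\bar l_k=\bar l'_k=\{k,k+1\}$, with representatives $s_k$ and $l_k$. Set
$$\varepsilon(s_k)=\varepsilon(l_k)=-\varepsilon(l'_k)=(-1)^k.$$
Item 1 follows from $\mathbf 1_{l_k}-\mathbf 1_{l'_k}=\mathbf 1_{s_k}-\mathbf 1_{s_{k+1}}$. The active segments with an end at $k\kappa$ are $s_k$ and $l_k$, which start there, and $l_{k-1}$, which ends there. So $\sigma_k=(-1)^k\phi^{\{k\kappa\}}$ satisfies item 2. ∎

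We apply Claim 2 in both directions, using the same letters for both. A *cell* is the product of a segment $e$ of rows and a segment $f$ of columns. It is active if both segments are. The sum $x_{e,f}$ of its symbols can be any integer from 0 to a bound $m_{e,f}\ge1$. This bound depends only on whether $e$ and $f$ are long or short. We have
$$R(x)=\sum_{e,f}x_{e,f}\,\mathbf 1_e\otimes\mathbf 1_f.$$
Give the shape $\bar e\times\bar f$ the bound $m_{e,f}$.

Define a periodic input $x^0$ as follows. An inactive cell has weight $m_{e,f}$ if $o(e)o(f)=1$. An active cell has weight $m_{e,f}$ if $\varepsilon(e)\varepsilon(f)=-1$. All other cells have weight 0. For any integer array $\eta$, let
$$\Phi(\eta)=R(x^0)+\sum_{k,k'}\eta_{k,k'}\;g_k\otimes g_{k'}.$$

**Claim 3.**

1. Let $\xi$ be a filling with load $\eta$. Adding $\varepsilon(e)\varepsilon(f)\,\xi_{\bar e\times\bar f}$ to each active cell of $x^0$ gives the cell weights of an input with output $\Phi(\eta)$.
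2. For any input $x$, the values $\xi_{\bar e\times\bar f}=\varepsilon(e)\varepsilon(f)(x-x^0)_{e,f}$, taken over representatives $e,f$, form a filling. If $R(x)=\Phi(\eta)$ within a suitable constant distance of $s_k\times s_{k'}$, then this filling has load $\eta_{k,k'}$ at $(k,k')$.

*Proof:* In both items, the definition of $x^0$ on active cells keeps the values within their bounds. Item 1 then follows from Claim 2(1) by bilinearity.

For item 2, let $e\times f$ be an inactive cell, and apply $\phi_e\otimes\phi_f$ to the equality $R(x)=\Phi(\eta)$. One of the two tests vanishes on all active segments, and hence on every $g_k$ of its direction. Therefore
$$\sum_{e',f'}\phi_e(e')\,\phi_f(f')\,(x-x^0)_{e',f'}=0.$$
Every nonzero coefficient belongs to an inactive cell and equals $o(e')o(f')$. By the definition of $x^0$, every term is at most 0. So all terms vanish, and $x_{e,f}=x^0_{e,f}$.

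Now apply $\sigma_k\otimes\sigma_{k'}$ to $R(x)-R(x^0)=\Phi(\eta)-R(x^0)$. The inactive cells contribute nothing. By Claim 2(2), the left side gives $\sum_{c\ni(k,k')}\xi_c$ and the right side gives $\eta_{k,k'}$. Only reads within a bounded distance were used. ∎

### B. From loads to tilings

**Definition 6.** A ***tile system*** consists of a finite set $T$ of tiles, a labeling $\lambda:T\to\Gamma$, and lists of allowed horizontal and vertical pairs of tiles. A ***picture*** $\gamma$ is an array over $\Gamma$. A ***tiling*** of $\gamma$ places at each position $v$ a tile with label $\gamma_v$, so that all adjacent pairs are allowed.

Given a tile system, take a Boolean variable $z_{v,t}$ for each $v\in\mathbb Z^2$ and $t\in T$. Take also the following clauses:

- $\bigvee_t z_{v,t}$, for every $v$;
- $\neg z_{v,t}\vee\neg z_{v',t'}$, whenever $v,v'$ are adjacent and $(t,t')$ is not allowed there;
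- the unit clause $\neg z_{v,t}$, called a *switch*, for every $v$ and $t$.

A picture $\gamma$ turns the switch $(v,t)$ on if $\lambda(t)\ne\gamma_v$. Switches that are off are ignored. A tiling of $\gamma$ gives a satisfying assignment. Conversely, a satisfying assignment gives a tiling, by choosing at each $v$ the first $t$ with $z_{v,t}$ true.

Call a site of $\mathbb Z^2$ even or odd according to the sum of its coordinates.

**Claim 4.** This formula can be effectively replaced by one with the following properties, for some multiple $L$ of 8.

1. Its incidence graph is an $L$-periodic induced subgraph of the grid that contains no square. Clauses are at even sites and variables are at odd sites. The switches of $v$ lie in $Lv+[0,L)^2$.
2. Every variable occurs two or three times, and with both signs.
3. If a variable occurs three times, then it and the two clauses in which it has the same sign occupy three sites of a square. These clauses are not switches. The fourth site, called a *corner*, has no other neighbor in the graph, and it completes no other square. Distinct corners are at distance at least 4.

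For every setting of the switches, satisfying assignments of the old formula extend to the new one by a periodic local rule. In the other direction, an old clause holds whenever the new clauses within a bounded distance of it hold.

*Proof:* Draw the incidence graph periodically, with finitely many simple crossings per period. Place the switches of $v$ inside the unit square at $v$.

We use Lichtenstein's crossover formula [10]. Its incidence graph is plane, with four variables $z_1,z_2,z_1',z_2'$ in this order on the outer face. Their values extend to a satisfying assignment exactly when $z_1=z_1'$ and $z_2=z_2'$. Put a copy at each crossing, and connect successive copies of a variable by the two clauses that express equality.

Next, split clauses in the cyclic order of their literals, replacing $X\vee X'$ by $(X\vee z)\wedge(\neg z\vee X')$ with $z$ new, until each has at most three literals. Then replace each variable with $r$ occurrences by $\max(r,3)$ copies on a small cycle of implications, using a separate copy for each occurrence. The graph is now plane, has maximum degree 3, and satisfies item 2.

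Modulo the period, this is a finite graph on a torus. Redraw its edges as axis-parallel polygonal paths with rational vertices and bends, giving each edge at least one bend. At a variable of degree 3, the two edges of equal sign are consecutive in the cyclic order, so we let them leave at a right angle. Scale the drawing so that the periods, vertices and bends lie in $8\mathbb Z^2$. Move each variable one step to the right, together with the vertical pieces that end at it. Variables are now odd, clauses are even, and disjoint pieces are at distance at least 7.

An edge has become a path $z,u_1,z_1,\dots,u_r,z_r,u$ from a variable $z$ to a clause $u$. Let $\mu$ be the literal of $z$ in $u$. Make $u_1$ the clause $\mu\vee\neg z_1$, make $u_i$ the clause $z_{i-1}\vee\neg z_i$ for $i>1$, and replace $\mu$ by $z_r$ in $u$.

Items 1–3 now hold. Each step replaces a bounded part of the formula by a bounded gadget, which gives the last two assertions. ∎

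Let $m$ be the bound of a single site. For a clause $u$ adjacent to a corner, let $d_u$ be the bound of the domino that joins them. For other clauses let $d_u=0$. Define
$$\eta(\gamma)_u=\begin{cases}
1&\text{if $u$ is a variable,}\\
m&\text{if $u$ is a switch that is off,}\\
m+d_u+1&\text{if $u$ is any other clause,}\\
m+d_{u'}+d_{u''}&\text{if $u$ is a corner next to clauses $u',u''$,}\\
0&\text{otherwise.}\end{cases}$$
Example 1 shows these loads for one variable with three clauses.

**Claim 5.** A satisfying assignment gives a filling with load $\eta(\gamma)$, by a periodic local rule. Conversely, every filling gives an assignment by such a rule. This assignment satisfies each clause around which the load equals $\eta(\gamma)$, apart from switches that are off.

*Proof:* Given a satisfying assignment, let each clause choose the first variable that satisfies it. Switches that are off choose nothing. Put the value 1 on one shape at each variable:

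- its own site, if no clause chose it;
- the domino joining it to the clause, if one clause chose it;
- its square, if two clauses chose it.

In the last case the variable has the same sign in both clauses, so the square contains both. Give every clause site the value $m$, and every domino from a clause to a corner its full bound. Give each corner site the value $m$ minus the value of its square. All other shapes get 0. The load is $\eta(\gamma)$.

Conversely, take any filling. Suppose that exactly one positive shape contains a variable $z$, and that it is a domino to a clause or the square of $z$. Then $z$ has the same sign in all the clauses in that shape, and we set $z$ to satisfy them. In every other case we set $z$ to false.

Let $u$ be a clause, other than a switch that is off, and suppose that the load is correct at $u$ and at the eight surrounding sites. Shapes that contain a site of load 0 have value 0. The site $u$ and its domino to a corner contribute at most $m+d_u$. So some positive shape containing $u$ is a domino to a variable $z$, or is the square of a variable $z$. Since $z$ has load 1, no other positive shape contains it. Hence $z$ satisfies $u$. ∎

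We can now state the main result. Given $L_1\times L_2$ matrices $B_g$ for $g\in\Gamma$, let $B(\gamma)$ be the array obtained by substituting $B_{\gamma_v}$ at each position $v$. The *patch* at $v$ consists of these reads and the input blocks with the same indices. Distances in the theorem are measured in patches.

**Theorem 1.** Let $q\ge2$, and suppose that $\ell_i>\delta_i$ and $\delta_i\nmid\ell_i$ for $i=1,2$. From any tile system one can compute integer matrices $B_g$ of a common size, a radius $\rho$, and maps $\mathsf E$ and $\mathsf D$, such that the following hold for every $\gamma\in\Gamma^{\mathbb Z^2}$.

1. If $\tau$ is a tiling of $\gamma$, then $\mathsf E\tau$ is an input with output $B(\gamma)$.
2. For every input $x$, $\mathsf Dx$ is an array of tiles. If $R(x)=B(\gamma)$ within distance $\rho$ of a set $U\subseteq\mathbb Z^2$, then $\mathsf Dx$ restricts to a tiling of $\gamma|_U$.
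3. Both maps commute with translations by patches. Their values at $v$ depend only on their arguments within distance $\rho$ of $v$.

In particular, $B(\gamma)$ is an output if and only if $\gamma$ has a tiling.

*Proof:* Put $B(\gamma)=\Phi(\eta(\gamma))$. Let $L_i=L$ if $a_i=1$, and $L_i=(a_i+1)L$ otherwise. The choices in Claim 2 have period $2(a_i+1)$, which divides $L_i$. The array $\eta(\gamma)$ depends on $\gamma_v$ only at the switches of $v$. The corresponding arrays $g_k\otimes g_{k'}$ are supported in the patch at $v$. So $B(\gamma)$ is a substitution of $L_1\times L_2$ matrices.

The map $\mathsf E$ turns a tiling into an assignment, then into a filling, and then into cell weights, by Claims 4, 5 and 3. It realizes each cell weight by a fixed choice of symbols. The map $\mathsf D$ applies the converse parts of Claims 3, 5 and 4. Every step is periodic and has bounded radius. ∎

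## IV. The Complexity of Decoding

We first pass to finite pictures.

**Lemma 2.** Fix a tile system. For all $h,w$ there is a rectangle $I$ of $O(h)\times O(w)$ blocks with the following property. Let $Q_0$ be the set of windows that meet $I$. From an $h\times w$ picture $\gamma$ one can compute, in polynomial time, an array $y(\gamma)$ supported on $Q_0$ such that:

1. changing $\gamma_v$ changes $y(\gamma)$ only in the patch at $v$;
2. if $\gamma$ has a tiling, then $y(\gamma)=R(x)$ for some $x$ supported on $I$;
3. if $R(x)=y(\gamma)$ on $Q_0$, then $\mathsf Dx$ restricts to a tiling of $\gamma$.

*Proof:* Add a blank tile, with a label of its own, which is allowed next to every tile. Apply Theorem 1 to the enlarged system, and extend $\gamma$ by blanks. Let $x^*$ be the image under $\mathsf E$ of the all-blank tiling. Choose $I$ to contain all the blocks and windows within distance $\rho$ of the picture, and put
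$$y(\gamma)=B(\gamma)-R(x^*\mathbf 1_{I^c}).$$
This array vanishes outside $Q_0$ and equals $B(\gamma)$ within distance $\rho$ of the picture. Items 1 and 3 follow. If $\tau$ tiles $\gamma$, then $\mathsf E\tau=x^*$ outside $I$. Hence $R(\mathbf 1_I\mathsf E\tau)=y(\gamma)$, which is item 2. ∎

One tile system suffices for all our finite constructions. Its labels are $0$, $1$, $?$ and $\#$. A tile is a tuple $(g,u,s,f)$, where $g$ is its label and $u,s,f$ are bits. The rules are as follows.

- If $s=1$ and $g\in\{0,1\}$, then $u=g$. If $g=\#$, then $f=0$.
- Vertical neighbors have the same $s$.
- If $(g',u',s',f')$ is immediately to the right of $(g,u,s,f)$, then $u'=u$. Moreover, $f'=\max(f,s')$ if $g'\ne\#$, and $f=1$ if $g'=\#$.

Consider a picture made of nonempty lists of columns from $\{0,1,?\}^h$, with a column of $\#$ at both ends and between consecutive lists. The bits $u$ form the same word in every column. The bits $s$ select columns that this word must match, where $?$ matches both bits. The bits $f$ force a selected column in every list.

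**Observation 1.** Such a picture has a tiling if and only if some word in $\{0,1\}^h$ matches at least one column of every list. In any tiling, the bits $u$ of any column form such a word.

**Theorem 3.** Suppose that neither direction is aligned.

1. Deciding whether a given matrix is a read matrix is NP-complete, with or without zero padding.
2. It is undecidable whether a given doubly periodic array is an output. Moreover, some doubly periodic output has no doubly periodic preimage.

*Proof:* The first problem is in NP, since a preimage is a certificate. Given a CNF formula in $h$ variables, make one list for each clause. Represent a literal by a column that has the required bit in the row of its variable and $?$ elsewhere. By Observation 1 and Lemma 2, the restriction of $y(\gamma)$ to $Q_0$ is a read matrix, under either convention, exactly when the formula is satisfiable.

For item 2, apply Theorem 1 to tile systems with a single label, for which $B(\gamma)$ is doubly periodic. Berger [11] proved that the existence of a tiling of the plane is undecidable. He also proved that some systems have tilings but no doubly periodic one. A doubly periodic preimage $x$ would give the doubly periodic tiling $\mathsf Dx$. ∎

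A decoder that returns the codeword of an optimal read code finds a preimage of every read matrix. Unless $\mathrm P=\mathrm{NP}$, no such decoder runs in polynomial time for these parameters.

## V. Lower Bounds on the Number of States

Let $k\ge1$ and $J\ge2$ satisfy $kJ\le2^h$. Fix distinct words $\omega_{i,j}\in\{0,1\}^h$ for $1\le i\le k$ and $1\le j\le J$. For $\alpha,\beta\in\{1,\dots,J\}^k$, form the picture with the two lists $(\omega_{i,\alpha_i})_i$ and $(\omega_{i,\beta_i})_i$. Let $y(\alpha,\beta)$ be the array given by Lemma 2.

Fix a vertical *midline* through the patches of the middle column of $\#$. To its left, $y(\alpha,\beta)$ depends only on $\alpha$, and to its right only on $\beta$. Define
$$M(\alpha,\beta)=\begin{cases}1&\text{if $\alpha_i=\beta_i$ for some $i$,}\\0&\text{otherwise.}\end{cases}$$
If $M(\alpha,\beta)=1$, then $y(\alpha,\beta)$ is an output. Otherwise no output agrees with it on $Q_0$.

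**Claim 6.** Let $c>0$, and let $P$ be a real $J^k\times J^k$ matrix of rank at most $J^k-2$. Then some entry of $P-cM$ has absolute value at least $cJ^{-k}$. In particular, $\operatorname{rank}M\ge J^k-1$.

*Proof:* We have $M=\mathbf 1\mathbf 1^{\mathsf T}-N^{\otimes k}$, where $N$ is the $J\times J$ matrix with zeros on the diagonal and ones elsewhere. The matrix $N$ is symmetric, with eigenvalues $J-1$ and $-1$. Take a unit vector $z\in\ker P$ orthogonal to $\mathbf 1$. Then
$$\|(P-cM)z\|=c\,\|N^{\otimes k}z\|\ge c.$$
The operator norm of $P-cM$ is at most $J^k$ times its largest absolute entry. ∎

Next we show that a source of nearly optimal rate gives the valid arrays $y(\alpha,\beta)$ nearly equal probabilities. This is a quantitative form of the resampling argument in [14], [15].

Obtain $Q$ from $Q_0$ by adding $a_i$ windows on both sides in direction $i$. Obtain $Q^*$ from $Q$ in the same way. Let $\mathcal P$ be the set of patterns on $Q$ that occur in outputs and vanish on $Q\setminus Q_0$.

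Suppose that $R(x)|_Q\in\mathcal P$. Then every symbol that lies both in a window of $Q_0$ and in a window outside $Q_0$ is zero. By rewriting the symbols that lie only in windows of $Q_0$, we can therefore replace this pattern by any other pattern in $\mathcal P$, without changing any other read.

For the $n$-track channel, we assume that the windows of $Q_0$ lie inside the tracks. We also extend $Q^*$ vertically to cover all rows of reads. In both settings, translates of $Q^*$ partition the reads, and we measure entropy rates in bits per translate. Let $V=(q-1)\ell_1\ell_2+1$ be the number of values of a read, and put $\theta=\frac12V^{-|Q^*|}$.

**Lemma 4.** Let $y$ be the output of a stationary input, in the plane or on $n$ tracks. Suppose that its entropy rate is below the capacity by $G$ bits per translate, where $G<\theta/2$. Then $p=\Pr[y|_Q\in\mathcal P]$ is positive, and the conditional law $\pi$ of $y|_Q$ on $\mathcal P$ satisfies
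$$\max_{u\in\mathcal P}\left|\pi(u)-\frac1{|\mathcal P|}\right|\le\frac{6\sqrt G}{\theta}.$$

*Proof:* Write $\mathsf h$ for the entropy rate and $H_2$ for the binary entropy function. Mark each translate independently with probability $\theta$. In each marked translate, set to zero all symbols in the windows of its copy of $Q$. Let $y'$ be the new output. It differs from $y$ only in marked translates.

We can recover $y$ and the marks from $y'$ and three further pieces of information:

- the set of translates in which $y$ shows a pattern of $\mathcal P$;
- the marks of those translates;
- the old reads in the marked translates.

Indeed, any other translate is marked exactly when $y'$ vanishes on its copy of $Q$. Therefore
$$\mathsf h(y)+H_2(\theta)\le\mathsf h(y')+H_2(p)+p+\theta|Q^*|\log V.$$
We have $H_2(\theta)\ge\theta|Q^*|\log V+\theta$ and $H_2(p)+p\le3\sqrt p$. Since $\mathsf h(y')\le\mathsf h(y)+G$, it follows that $G\ge\theta-3\sqrt p$. Hence $p>\theta^2/36$.

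Now return to $y$. In every translate that shows a pattern of $\mathcal P$, replace that pattern by zeros to obtain $\tilde y$. Alternatively, replace it by an independent uniform element of $\mathcal P$ to obtain an output $y''$. Each of $y$ and $y''$ determines $\tilde y$, and $\tilde y$ shows where the replacements were made. Thus
$$\mathsf h(y'')=\mathsf h(\tilde y)+p\log|\mathcal P|,\qquad \mathsf h(y)\le\mathsf h(\tilde y)+pH(\pi).$$
So $\log|\mathcal P|-H(\pi)\le G/p$. By Pinsker's inequality, each deviation in the statement is at most $\sqrt{G/p}\le6\sqrt G/\theta$. ∎

For codes we need a variant of Yannakakis's protocol [13]. A *rectangle* in $M$ is the product of a set of rows and a set of columns.

**Claim 7.** Suppose that the ones of $M$ are covered by $t\ge2$ rectangles. Suppose that each has a label $(i,j)$ such that $\alpha_i=\beta_i=j$ throughout it, and that rectangles with different labels are disjoint. Then $\log\operatorname{rank}M=O(\log^2t)$.

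*Proof:* We give a deterministic protocol in which one player knows $\alpha$ and the other knows $\beta$. The players keep a set of live rectangles, and never discard a rectangle that contains $(\alpha,\beta)$. If none is live, they answer 0.

Suppose that some label $(i,j)$ belongs to at least half of the live rectangles. The players test with two bits whether $\alpha_i=\beta_i=j$. If so, they answer 1. Otherwise they discard the rectangles with that label.

Suppose that there is no such label. A live rectangle containing $(\alpha,\beta)$ is then disjoint from more than half of the live ones. So it shares no row with a quarter of them, or shares no column with a quarter of them. The first player names, if possible, a live rectangle that contains row $\alpha$ and shares no row with at least a quarter of the live rectangles. Those rectangles are discarded. If this is impossible, the second player does the same with columns. If neither can, they answer 0.

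There are $O(\log t)$ rounds of $O(\log t)$ bits each. A protocol with $d$ bits partitions $M$ into at most $2^d$ constant rectangles, so $\operatorname{rank}M\le2^d$. ∎

**Theorem 5.** If neither direction is aligned, then each of $S_{\rm diag}(n)$, $S_{\rm code}(n)$ and $S_{\rm src}(n)$ is $2^{2^{\Theta(n)}}$.

*Proof:* The upper bounds are Claim 1. For the lower bounds take $h=\lfloor cn\rfloor$, where $c>0$ is small enough for the windows of $Q_0$ to fit inside the tracks. Take $J=2$ and $k=2^{h-1}$. By Claim 6, $\operatorname{rank}M\ge2^k-1$.

*State diagrams.* The state of a deterministic automaton at the midline determines the row $M(\alpha,\cdot)$. Hence $S_{\rm diag}(n)\ge2^k-1$.

*Sources.* Suppose that a source with $S$ states attains the capacity. By Lemma 4 with $G=0$, the matrix with entries $\Pr[y|_Q=y(\alpha,\beta)|_Q]$ is a positive multiple of $M$. The reads on the two sides of the midline share $a_2\ge1$ consecutive slices. Given the states of the chain at these times, the two sides are independent. So this matrix is a sum of at most $S^{a_2}$ matrices of rank one, and $S^{a_2}\ge2^k-1$.

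*Codes.* Suppose that an automaton with $S$ states accepts optimal read codes. Fix a constant number of consecutive slices around the midline. Choose them to include the $a_2$ shared slices and to determine $\mathsf Dx$ on the middle column of the picture.

For a state $s$ and a content $z$ of these slices, consider the pairs $(\alpha,\beta)$ with the following property. Some codeword $x^-zx^+$ has read matrix $y(\alpha,\beta)$, and has an accepting path that is in state $s$ after $x^-$. These pairs form a rectangle. To see this, join the prefix $x^-$ for $(\alpha,\beta')$ to the part $zx^+$ for $(\alpha',\beta)$. The result is a codeword with read matrix $y(\alpha,\beta)$.

Since the code is optimal, these rectangles cover the ones of $M$. Since each read matrix has only one codeword, rectangles with different $z$ are disjoint. For a nonempty rectangle, Lemma 2 and Observation 1 show that $z$ determines a word $\omega_{i,j}$ that belongs to both lists. Label the rectangle by $(i,j)$.

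There are at most $2^{O(n)}S$ rectangles. Claim 7 gives $\log S+O(n)=\Omega(\sqrt k)$, so $S\ge2^{2^{\Omega(n)}}$. ∎

In the plane, no finite number of states is enough.

**Theorem 6.** Suppose that neither direction is aligned. There is a constant $C$ such that, for every $K\ge2$, every $K$-state source has rate at most
$$\mathsf{cap}-2^{-C\log^2K}.$$
Some $K$-state source has rate at least $\mathsf{cap}-C/\sqrt{\log K}$.

*Proof:* Let $h\ge4$ be even, and take $k=h$ and $J=2^{h/2}$. Then $Q^*$ has sides of length $O(h)$.

Let $\Lambda$ be the rectangle of blocks met by the windows of $Q$ to the left of the midline. Let $W$ consist of the ring around $\Lambda$ and the last $a_2$ columns of $\Lambda$. Then $|W|\le c_1h$ for a constant $c_1$. Given $Z_W$, the reads of $Q$ on the two sides of the midline are independent. Hence the matrix with entries $\Pr[y|_Q=y(\alpha,\beta)|_Q]$ has rank at most $K^{c_1h}$.

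Choose $h=O(\log K)$ such that
$$K^{c_1h}\le2^{h^2/2}-2=J^k-2.$$
Let $G$ be the gap to capacity per translate of $Q^*$. If $G<\theta/2$, divide the matrix by $p$ and apply Claim 6 with $c=1/|\mathcal P|$. The entries with $M(\alpha,\beta)=0$ vanish, and the other entries are values of $\pi$. Lemma 4 therefore gives
$$\frac{6\sqrt G}{\theta}\ge\frac{J^{-k}}{|\mathcal P|}.$$
Each of $1/\theta$, $J^k$ and $|\mathcal P|$ is $2^{O(h^2)}$. So $G\ge2^{-O(h^2)}$, and the same bound holds if $G\ge\theta/2$. A translate corresponds to $O(h^2)$ input symbols, which proves the first statement.

For the second statement, divide the plane into squares of $t\times t$ blocks, with a uniformly random offset. In each square, write an independent uniform codeword of an optimal code of $(t-a_1)\times(t-a_2)$ blocks, and fill the rest with zeros. No window meets two codewords. Since the capacity is an infimum, the rate is at least $\mathsf{cap}-O(1/t)$.

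Let the state at a site record its position in its square and the codeword of that square. This is a source with $2^{O(t^2)}$ states. Take $t=\Theta(\sqrt{\log K})$, and increase $C$ to cover small $K$. ∎

The proof uses the Markov field only through the fact that the output is a local function of it. A law of maximal entropy on outputs lifts to a stationary input. It would also lift to any finite-type cover of the same entropy, where it would be a Markov field [14]. So these output systems have no such cover, which is the property at issue in a question of Weiss (see [16]).

## VI. The Aligned Cases

**Theorem 7.** Suppose that at least one direction is aligned, and that finite arrays are padded with zeros.

1. Read matrices can be recognized in linear time.
2. It is decidable whether a doubly periodic array is an output. Every doubly periodic output has a doubly periodic preimage.
3. Each of $S_{\rm diag}(n)$, $S_{\rm code}(n)$ and $S_{\rm src}(n)$ is $2^{O(n)}$.
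4. For some $K$, a $K$-state source attains the capacity.

*Proof:* Assume first that direction 1 is aligned. As in [1], we treat each row of blocks as a one-dimensional channel. Let $r_i$ be the sequence of sums of the $\min(\ell_1,\delta_1)\times\ell_2$ windows along row $i$ of blocks. These sequences can be chosen independently, and row $i$ of the output is
$$y_i=r_i+r_{i+1}+\dots+r_{i+a_1}.\tag{2}$$

With zero padding, back substitution in (2) recovers each column of $r$ from the same column of $y$, or shows that there is no solution. So the $n$-track channel is equivalent, column by column, to $n$ independent copies of the 1-track channel. Claim 1 with $n=1$ gives a state diagram, a code and a source of constant size for that channel. Running the diagram on each $r_i$ proves item 1. Taking $n$-fold products proves item 3.

For item 4, run an independent copy of the 1-track source on every row of blocks. This is a source in the sense of Definition 3. By (2), $y$ determines $r$ in a rectangle once $a_1$ rows of $r$ are known. Thus $y$ and $r$ have the same entropy rate, which is the 1-track capacity. By the product structure above, this equals $\mathsf{cap}$.

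For item 2, let $y$ be an output with period $t$ in both directions, and put $\kappa=a_1+1$. From (2), $r_{i+\kappa}-r_i=y_{i+1}-y_i$. Hence $r_{i+\kappa t}-r_i$ does not change when $i$ is increased by $\kappa t$. Since $r$ is bounded, this difference is zero. So $y$ has a preimage with a vertical period of $\kappa t$ blocks.

Preimages with this vertical period are the bi-infinite paths in a finite graph. A vertex records $a_2$ consecutive columns of blocks and the column index modulo $t$. Such a path exists exactly when the graph has a cycle. This is decidable, and a cycle gives a doubly periodic preimage.

If direction 2 is aligned, items 1, 2 and 4 follow by transposing. For item 3, the transpose of (2) writes each output column as a sum of $a_2+1$ consecutive vectors $r_j$. Each $r_j$ depends only on slice $j$ and has $2^{O(n)}$ possible values. A deterministic automaton recovers these vectors in order, storing the last $a_2$ of them and a bounded counter for the padding. Choose one slice for each possible value of $r_j$. The sequences of chosen slices form an optimal code, and independent uniform choices among them attain the capacity. ∎
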